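# Online Pricing with Economies of Scale and Adversarial Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller produces $r$ goods at decreasing marginal cost and serves buyers who arrive one at a time. Blum, Mansour and Yang showed how to do this well when the buyers are unit-demand, iid, and far more numerous than the goods. We study the problem with none of these assumptions. For arbitrary concave costs and submodular buyers in adversarial order, we give an efficient posted-price mechanism that competes with every allocation in hindsight, once each cost curve $f$ is replaced by an explicit larger curve $F$. For the task of giving every buyer an item from a list, $F$ is optimal up to a constant factor for every concave $f$ and all polynomial production volumes. When copy $t$ costs $t^{-\alpha}$, the optimal competitive ratio is $\Theta((\log r)^\alpha/(1-\alpha))$. For social surplus, $(\log r)^\alpha$ is a threshold: if welfare exceeds production cost by a large multiple of it, we obtain nearly all of the optimal surplus, while at a small multiple no online algorithm can guarantee any. Up to a lower-order additive loss, a seller with these costs needs to observe nothing but purchases. For fractionally subadditive buyers, a loss polynomial in $r$ is unavoidable.

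## 1 Introduction

Picture a toy shop in December. The more copies of a toy the workshop makes, the less each one costs, so the owner would like her customers to agree on a few toys. She could encourage this by pricing a toy as though it were already in mass production, but she loses money if the demand never comes. She could instead cut prices only as sales accumulate. Then whichever toy sells first becomes the cheapest and keeps selling, and she may never discover that another toy would have pleased everyone. Tastes also change during the season, and customers do not hand her their wish lists. How should she set her prices?

Blum, Mansour and Yang [7] studied this problem for unit-demand customers drawn iid from an unknown distribution. Their seller reads the valuations of an initial sample, computes a ranking or a price vector, and applies it to everyone else. If each customer has a list of acceptable items and copy $t$ of an item costs $t^{-\alpha}$, this comes within a factor of about $1/(1-\alpha)$ of the minimum cost, provided that the number of customers is a large enough polynomial in the number of items.

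For *increasing* marginal costs much less has to be assumed. Posted prices that react only to past sales perform well for combinatorial buyers in adversarial order [6]. Such prices rise as an item sells and so spread demand out, which is what convex costs call for. With economies of scale the seller must concentrate demand, and so she must bet on items before she knows that they will be wanted. We show that she can do so without any stochastic assumption, and we determine what it costs her.

### 1.1 Our Results and Techniques

Let $r$ be the number of items and let $L=\lceil 2\log r\rceil$. (Logarithms are base 2.) For a concave cost curve $f$, define its *online cost curve*
$$F(m)=L\sum_{s\ge 0} f\!\left(2^{-s}m/L\right).$$
Roughly, this is the cost of splitting $m$ copies into $L$ separate batches and producing each batch in separate lots of geometrically decreasing size. For marginal costs $t^{-\alpha}$ we have $F=O(L^\alpha/(1-\alpha))\,f$. Write $SW(T)$ for the welfare of an allocation $T$, $F(T)$ for its cost under the online curves, and OPT for the optimal social surplus.

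**A mechanism.** For any concave costs and any sequence of submodular buyers, our posted prices obtain expected surplus at least
$$(1-\epsilon)\,SW(T)-O(1/\epsilon)\,F(T)-\epsilon\,\mathrm{OPT}/r$$
for every allocation $T$ (Theorem 4.1). When every buyer must receive an item from a list, the expected cost is $O(F(T))$ for every feasible $T$ (Theorem 4.2). In its first version, the mechanism asks each buyer some demand queries after the sale, and the answers do not affect that buyer. In its second version it sees only purchases. The second version uses the smoothness assumption on costs from [7], and it has an additive loss that is polynomial in $r$ and polylogarithmic in the number of buyers.

**Matching lower bounds.** A single distribution over lists forces every online algorithm to pay $\Omega(F(T))$, simultaneously for all concave curves, at any production volume polynomial in $r$ (Theorem 5.2). For marginal costs $t^{-\alpha}$, the optimal ratio is $\Theta(L^\alpha/(1-\alpha))$ with absolute constants (Corollary 5.3). The factor $1/(1-\alpha)$, which enters [7] through an approximation algorithm, is therefore needed online even with unlimited computation. For surplus, the ratio of welfare to cost that an online seller needs is of order $L^\alpha$ (Corollary 4.3 and Proposition 5.1).

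**The role of submodularity.** For fractionally subadditive buyers, every online algorithm loses factors polynomial in $r$ (Theorem 6.1).

The mechanism keeps one *offer* for each item and batch size, priced at a fixed markup over the average cost of that batch. An offer is open with a probability that doubles whenever there is evidence that it could have sold another batch. The revenue expected at one probability then pays for the move to the next. This accounting requires that the demand for an offer be independent of the coin that opened it, which is not guaranteed if competing offers react to the real market. We therefore learn only from a *shadow market*, drawn afresh from the same probabilities. When only purchases are visible, a small fraction of the buyers shop in the shadow market.

The main lower bound hides the best items in a random quadratic polynomial. Each of its $\Theta(\log^2 r)$ coefficients imposes a new relation among those items without disclosing any one of them.

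### 1.2 Related Work

The closest work is [7], from which we take the cost model, the two objectives and the class of $\beta$-nice costs. Its third objective, welfare under a hard budget, is not treated here. Online pricing with increasing marginal costs is studied in [6, 13]. Offline set cover with concave costs is treated in [8]. Sun and Lin [17] study increasing returns in a stochastic model with capacities. The danger that early sales lock in an inferior product was described by Arthur [3].

For lists, a concave cost can be written as a minimum of affine costs. Online set cover and non-metric facility location [1, 2] then give a polylogarithmic ratio, which grows with the number of buyers. Gupta and Levin [11] extend online covering to submodular constraints. These algorithms see a request before acting on it. Committing to an option with a probability that grows exponentially in its past success is an idea of Awerbuch, Azar, Fiat and Leighton [4], and Kesselheim, Molinaro, Patton and Singla [14] use it for covering with convex objectives. Our offers are opened in this way. Reserving a few rounds for exploration is standard in online learning; see, e.g., [5].

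For randomized online set cover with $r$ sets and $n$ elements, Korman [15] gives an $\Omega(\log r)$ lower bound, whose halving idea we reuse. Stronger unconditional bounds are due to Doron-Arad and Naor [9] and to Levin [16], who obtains $\Omega(\log r\log n)$ up to doubly logarithmic factors. That problem is the case $f(t)=\min(t,1)$ of ours. Our lists are related to the partition systems used for the hardness of set cover [10]. From Hoppenworth, Long, Mahabadi and Tarnawski [12] we take the idea of revealing a hidden polynomial gradually, and Section 6 also adapts their list-recovery argument.

## 2 Model, Definitions, and Notation

There are $r\ge2$ items and $n$ buyers. The seller knows the costs and $n$; an upper bound on $n$ would do as well. The sequence of buyers is arbitrary, but it is fixed before the seller tosses any coins.

### 2.1 Utility Functions

Buyer $j$ has a monotone valuation $v_j$ on bundles, with $v_j(\emptyset)=0$. It is *submodular* if the marginal value $v_j(A\cup\{i\})-v_j(A)$ does not increase as $A$ grows. A special case is *unit demand*, where $v_j(A)=\max_{i\in A}v_j(\{i\})$. At item prices $p$, the buyer takes a bundle $A$ maximizing his *utility* $v_j(A)-\sum_{i\in A}p_i$. He breaks ties by a fixed order on bundles. A *demand query* asks which bundle he would take at given prices.

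### 2.2 Production cost

Producing $t$ copies of item $i$ costs $f_i(t)$. Each $f_i$ is nondecreasing and concave, with $f_i(0)=0<f_i(1)$, and is interpolated linearly between integers. Such a function is subadditive, and
$$f_i(t)\le f_i(s)\,(1+t/s)\qquad\text{for all } s>0,\ t\ge 0. \tag{1}$$
We write $F_i$ for the online cost curve of $f_i$.

As in [7], a cost $f$ is *$\beta$-nice* if $f(t)/t\le\beta\,(f(t)-f(t-1))$ for all integers $t\ge1$. It is *$\alpha$-poly* if $f(t)=\sum_{\tau=1}^t\tau^{-\alpha}$, where $0\le\alpha<1$. An $\alpha$-poly cost is $\beta$-nice with $\beta=1/(1-\alpha)$.

**Lemma 2.1.** *If $f$ is $\beta$-nice and $m\ge1$ is an integer, then $f(x)\le 3(x/m)^{1/\beta}f(m)$ for $0\le x\le m$, and $F(m)\le 6\beta L^{1-1/\beta}f(m)$.*

*Proof.* See Appendix A. □

### 2.3 Allocation problems

An allocation $T=(T_1,\dots,T_n)$ that uses $m_i$ copies of item $i$ has
$$SW(T)=\sum_j v_j(T_j),\qquad \mathrm{cost}(T)=\sum_i f_i(m_i),\qquad F(T)=\sum_iF_i(m_i).$$
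Its *social surplus* is $SW(T)-\mathrm{cost}(T)$, and $\mathrm{OPT}\ge0$ is the largest surplus of any allocation.

In the *allocate-all* problem, each buyer has a nonempty list and must receive one item from it, and we minimize cost. We model such a buyer as unit-demand. He has value $V$ for listed items and $0$ for the others, where $V$ exceeds every price we post. He therefore takes one cheapest item on his list.

## 3 Pricing Policies and a Structural Result

### 3.1 Offers

Fix a markup $\mu\ge64$ and a base level $k_0\ge0$. For $k\ge0$, let
$$\lambda_{i,k}=\mu f_i(2^k)/2^k .$$
Concavity and monotonicity give $\lambda_{i,k}\le\lambda_{i,k-1}\le2\lambda_{i,k}$.

An *offer* is a pair $e=(i,k)$ whose *level* $k$ satisfies $k_0<k\le\log n$. Its price is $\lambda_e=\lambda_{i,k}$, and its *setup cost* is $c_e=f_i(2^k)$. A set $S$ of offers determines prices as follows. Item $i$ is sold *under* its highest-level offer in $S$, at that offer's price. If it has no offer in $S$, it is sold at the *base price* $\lambda_{i,k_0}$.

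Let $X_j(e,S)=1$ if buyer $j$, facing $S\cup\{e\}$, buys under $e$, and let $X_j(e,S)=0$ otherwise. This quantity does not depend on whether $e\in S$.

### 3.2 Structural result

The next lemma says that whatever value a buyer misses can be detected by lowering one price at a time.

**Lemma 3.1.** *Suppose a submodular buyer takes bundle $A$ at prices $p$, with utility $u$. There are numbers $0\le\theta_i\le p_i$ such that:*

*(a) if the price of $i$ alone is lowered below $\theta_i$, the buyer takes a bundle containing $i$;*

*(b) $v(A')\le v(A)+\sum_{i\in A'}\theta_i$ for every bundle $A'$.*

*For a unit-demand buyer, the numbers can be chosen so that (b) holds with $u$ in place of $v(A)$.*

*Proof.* Let $\theta_i=v(A\cup\{i\})-v(A)$. Optimality of $A$ gives $\theta_i\le p_i$. Monotonicity and submodularity give $v(A')\le v(A\cup A')\le v(A)+\sum_{i\in A'}\theta_i$. At a price below $\theta_i$, the bundle $A\cup\{i\}$ has utility greater than $u$, while every bundle without $i$ still has utility at most $u$. This proves (a).

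For unit demand, let $\theta_i=\max(0,v(\{i\})-u)$. The bound $\theta_i\le p_i$ and the stronger form of (b) are immediate. Part (a) follows as before, using the bundle $\{i\}$. □

## 4 Submodular Buyers and Online Pricing

We consider two kinds of feedback, each with its own additive loss $\Delta$.

- **With queries**, the seller may ask demand queries after each sale. The costs are arbitrary concave functions, and $\Delta=0$.
- **With purchases only**, the seller sees just the bundle bought. The costs are $\beta$-nice, and
$$\Delta=O\!\left(\epsilon^{-1}\log^2(rn)\right)\sum_i f_i\!\left(r^{O(\beta)}\right).$$

For $\alpha$-poly costs, the latter is at most $\epsilon^{-1}\beta\, r^{O(1)}\log^2(rn)$. All hidden constants in this section are absolute.

**Theorem 4.1.** *Let $0<\epsilon\le1$. For each kind of feedback there is a polynomial-time posted-price mechanism such that, for every sequence of submodular buyers and every allocation $T$,*
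$$\mathbb E[\text{surplus}]\ \ge\ (1-\epsilon)\,SW(T)-O(1/\epsilon)\,F(T)-\epsilon\,\mathrm{OPT}/r-\Delta .$$
*For unit-demand buyers, the factor $1-\epsilon$ can be replaced by $1$.*

**Theorem 4.2.** *In the allocate-all problem, the same mechanism with $\epsilon=1$ serves every buyer. Its expected cost is $O(F(T))+\Delta$ for every feasible allocation $T$.*

Combining these theorems with Lemma 2.1 gives the following.

**Corollary 4.3.** *Suppose the costs are $\beta$-nice, and let $\rho=\beta L^{1-1/\beta}$. In the allocate-all problem, the expected cost is at most $O(\rho)$ times the minimum cost, plus $\Delta$. For submodular buyers and $\epsilon\le1/3$, suppose that a surplus-maximizing $T$ has $SW(T)\ge C\rho\,\epsilon^{-2}\,\mathrm{cost}(T)$, where $C$ is a large enough constant. Then the expected surplus is at least $(1-3\epsilon)\mathrm{OPT}-\Delta$.*

### 4.1 The mechanism

Set $\mu=192/\epsilon$. Each offer $e=(i,k)$ has a weight $q_e\in\{0,2^{-L},2^{-L+1},\dots,1\}$, initially $0$. The offer is *asleep* while $q_e=0$. It also has a waking threshold $b_e$ and a test rate
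$$\gamma_e=\begin{cases}b_e2^{-k}&\text{if }q_e=0,\\ 2^{-k}&\text{if }0<q_e<1,\\ 0&\text{if }q_e=1.\end{cases}$$

With queries, take $k_0=0$ and $b_e=2^k$. With purchases only, take $g=\lceil\beta(L+2)\rceil$, $k_0=2(g+L)$ and $b_e=k$. In the latter case $r\le 2^{k_0}=r^{O(\beta)}$, and at all times
$$\sum_e\gamma_e\le r(k_0+2)2^{-k_0}\le2^{-g}. \tag{2}$$

**Algorithm: ShadowPricing**

0. For each offer, draw $U_e$ independently and uniformly from $[0,1)$, once and for all.

For each buyer $j$:

1. Let $O_j=\{e:U_e<q_e\}$ be the set of *open* offers.
2. With fresh coins, draw a *shadow set* $S_j$ that contains each $e$ independently with probability $q_e$.
3. With fresh coins, draw a set $E_j$ of offers to test, with $\Pr[e\in E_j]=\gamma_e$. With purchases only, make these events disjoint, as (2) allows.
4. *With queries:* post the prices of $O_j$. After the sale, query $X_j(e,S_j)$ for each $e\in E_j$.
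   *With purchases only:* if $E_j=\emptyset$, post the prices of $O_j$. If $E_j=\{e\}$, post the prices of $S_j\cup\{e\}$ and observe $X_j(e,S_j)$.
5. The test of $e\in E_j$ *succeeds* if $X_j(e,S_j)=1$. At its $b_e$-th success, the offer wakes and $q_e$ becomes $2^{-L}$. Each later success doubles $q_e$.

Let $\mathcal H_j$ be the record of $S_1,E_1,\dots,S_{j-1},E_{j-1}$. It determines the weights $q_e^{(j)}$ at the arrival of buyer $j$, and the whole record is independent of the $U_e$. Hence:

> Given $\mathcal H_j$, the sets $O_j$, $S_j$ and $E_j$ are independent, and $O_j$ has the same distribution as $S_j$. (∗)

Let $W$ and $R$ be the expected total value and the expected total payment that would result if each buyer $j$ faced $S_j$. Utilities are nonnegative, so $R\le W$. We abbreviate $X_j(e,S_j)$ to $X_j(e)$.

### 4.2 Welfare

**Lemma 4.4.** *For every $T$, we have $W\ge SW(T)-4\mu F(T)$. For unit-demand buyers, $W-R\ge SW(T)-4\mu F(T)$.*

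*Proof.* Let $\theta_{ji}$ be the numbers of Lemma 3.1 for buyer $j$ at the prices of $S_j$. Fix an item $i$, and let $J$ be the set of the $m=m_i$ buyers who receive it in $T$. By part (b) of that lemma, it suffices to prove $\mathbb E\sum_{j\in J}\theta_{ji}\le4\mu F_i(m)$. We may assume $m\ge1$.

Let $n_k$ be the number of buyers with $\theta_{ji}>\lambda_{i,k}$. For $k\le k_0$ we have $n_k=0$, because no price exceeds the base price. Now let $e=(i,k)$ be an offer, and suppose $\theta_{ji}>\lambda_e$. The price of $i$ under $S_j$ then exceeds $\lambda_e$, so $S_j$ has no offer for $i$ of level $k$ or higher. This implies $q_e^{(j)}<1$. By part (a), it also implies $X_j(e)=1$.

Tests are drawn independently of $S_j$. While $e$ is asleep, it is tested at rate $b_e2^{-k}$ and has at most $b_e$ successes. So the expected number of buyers with $X_j(e)=1$ during that period is at most $2^k$. While $0<q_e<1$, it is tested at rate $2^{-k}$ and has at most $L$ successes. Altogether, $\mathbb E\,n_k\le(L+1)2^k$.

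Let $K=\max(0,\lfloor\log(m/L)\rfloor)$. Since $\theta_{ji}\le\lambda_{i,0}$,
$$\theta_{ji}\le\lambda_{i,K}+\sum_{k=1}^K(\lambda_{i,k-1}-\lambda_{i,k})\,\mathbb I[\theta_{ji}>\lambda_{i,k}].$$
Using $\lambda_{i,k-1}-\lambda_{i,k}\le\lambda_{i,k}$, we obtain
$$\mathbb E\sum_{j\in J}\theta_{ji}\le m\lambda_{i,K}+\mu(L+1)\sum_{k=1}^Kf_i(2^k).$$
The first term is at most $2\mu Lf_i(m/L)$. For $m<L$ this follows from the linearity of $f_i$ on $[0,1]$, and otherwise from $2^K\le m/L<2^{K+1}$. Each of the two terms is therefore at most $2\mu F_i(m)$. □

### 4.3 Setup costs

Let $q_e^*$ be the final weight of $e=(i,k)$, and define
$$M_e=\mathbb E\sum_j q_e^{(j)}X_j(e)\,\mathbb I[q_e^{(j)}<1],\qquad Z=\sum_e c_e\Pr[e\text{ wakes}].$$
Recall that $X_j(e)$ does not depend on whether $e\in S_j$. So $M_e$ is the expected number of sales under $e$ while $q_e<1$, when each buyer $j$ faces $S_j$. In particular, $\sum_e\lambda_eM_e\le R$.

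**Lemma 4.5.** *We have $\sum_ec_e\,\mathbb E q_e^*\le R/\mu+2^{-L}Z$. Also, $M_e\le2^k\Pr[e\text{ wakes}]$ for each offer $e=(i,k)$.*

*Proof.* While $0<q_e<1$, buyer $j$ increases $q_e$ by $2^{-k}q_e^{(j)}\,\mathbb E[X_j(e)\mid\mathcal H_j]$ in conditional expectation. Summing over the buyers gives
$$\mathbb Eq_e^*=2^{-L}\Pr[e\text{ wakes}]+2^{-k}M_e .$$
The first claim follows because $c_e2^{-k}=\lambda_e/\mu$. The second follows because $\mathbb Eq_e^*\le\Pr[e\text{ wakes}]$. □

Thus revenue pays for every doubling, and it remains to bound the cost of waking. Let $Z_0=0$ with queries, and let $Z_0=\sum_if_i(1)$ with purchases only.

**Lemma 4.6.** *We have $Z\le64r\,\mathrm{OPT}/\mu+Z_0$. In the allocate-all problem, we also have $Z\le32rR/\mu+Z_0$.*

*Proof.* Call $e=(i,k)$ *popular* if $X_j(e)=1$ for at least $2^k/16$ buyers. With queries, only popular offers wake.

With purchases only, list the buyers with $X_j(e)=1$ in order of arrival. By (∗), each is tested for $e$ with conditional probability at most $k2^{-k}$. If $e$ wakes and is not popular, then $k$ of the first $\lfloor2^k/16\rfloor$ buyers in this list were tested. This has probability at most
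$$\binom{\lfloor 2^k/16\rfloor}{k}(k2^{-k})^k\le(3/16)^k\le4^{-k}.$$
Since $c_e\le2^kf_i(1)$, the offers that are not popular contribute at most $Z_0$ to $Z$.

Now fix all coin tosses, and fix an item $i$ that has a popular offer. Let $C_i$ be the total setup cost of its popular offers, and let $\kappa$ be their highest level. Let $y_j$ be the largest price of an offer $e$ for $i$ with $X_j(e)=1$, or $0$ if there is none. For $t>0$, let $y(t)$ be the $\lceil t\rceil$-th largest of the $y_j$.

If $(i,k)$ is popular, then $y(t)\ge\lambda_{i,k}$ on the interval $(2^k/32,\,2^k/16]$. These intervals are disjoint. Integrating over them shows that the $\lceil2^\kappa/16\rceil$ largest of the $y_j$ sum to at least $\mu C_i/32$.

A buyer who takes $i$ at price $\lambda$ has marginal value at least $\lambda$ for it. By submodularity, $v_j(\{i\})\ge y_j$. Give item $i$, and nothing else, to the $\lceil2^\kappa/16\rceil$ buyers with the largest $y_j$. This costs at most $f_i(2^\kappa)\le C_i$. Hence
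$$\mathrm{OPT}\ge(\mu/32-1)\,C_i\ge\mu C_i/64,$$
and summing over the items proves the first claim.

In the allocate-all problem, $y_j$ is at most the payment of buyer $j$ under $S_j$, since adding an offer cannot raise the cheapest price on his list. Hence $\mathbb E\,C_i\le32R/\mu$, which proves the second claim. □

### 4.4 Online Performance Guarantees

We now pass from the shadow market to the real one.

**Lemma 4.7.** *The mechanism has expected welfare at least $W-\Delta/3$, and expected cost at most $2R/\mu+3\cdot2^{-L}Z+\Delta/3$.*

*Proof.* **With queries.** Each buyer $j$ faces $O_j$. By (∗), the expected welfare is $W$ and the expected revenue is $R$.

By subadditivity, we may account separately for the copies sold under each offer. By (1), $t$ copies sold under $e$ cost at most $c_e+t\lambda_e/\mu$. The term $c_e$ is needed only if $e$ is ever open, which has probability at most $\Pr[U_e<q_e^*]=\mathbb Eq_e^*$. At the base price, $t$ copies cost at most $tf_i(1)=t\lambda_{i,0}/\mu$. By Lemma 4.5, the expected cost is at most
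$$R/\mu+\sum_ec_e\,\mathbb Eq_e^*\le2R/\mu+2^{-L}Z. \tag{3}$$

**With purchases only.** Let $S'_j=O_j$ if $E_j=\emptyset$, and let $S'_j=S_j$ otherwise. By (∗), buyers facing the sets $S'_j$ would have expected welfare $W$ and expected payment $R$.

We claim that a buyer whose test of $e=(i,k)$ fails behaves exactly as he would under $S_j$. If $S_j$ has a higher-level offer for $i$, then adding $e$ changes nothing. Otherwise he declined $i$ at a weakly lower price, so his bundle is optimal under $S_j$ too, with the same utility. Every bundle that is optimal under $S_j$ is then optimal under $S_j\cup\{e\}$. The tie-breaking order therefore selects the same bundle in both cases. So only buyers with a successful test behave differently than under $S'_j$.

Let $B=\sum_if_i(2^{k_0})$. Each offer has at most $\log n+L$ successes. The total number $D$ of successes therefore satisfies $D2^{-k_0}=O(\log^2(rn))$. A buyer with a successful test has at least the utility he would have under $S_j$. His value thus falls by at most his payment under $S_j$, which is at most $\mu2^{-k_0}B$. The expected welfare is therefore at least $W-O(\mu B\log^2(rn))$.

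To bound the cost, divide the copies sold into three groups.

1. *Copies sold in successful tests.* By (1), these cost at most $\sum_if_i(D)=O(B\log^2(rn))$.

2. *Copies sold in failed tests, under an offer whose weight is below $1$.* Let $t_e$ be their number for $e=(i,k)$. It is zero unless $e$ wakes. By (∗), (2) and Lemma 4.5,
$$\mathbb Et_e\le2^{-g}M_e\le2^{k-g}\Pr[e\text{ wakes}].$$
Lemma 2.1 and the choice of $g$ give $f_i(2^{k-g})\le2^{-L}c_e$. Applying (1) with $s=2^{k-g}$ gives $\mathbb Ef_i(t_e)\le2\cdot2^{-L}c_e\Pr[e\text{ wakes}]$. This group has expected cost at most $2\cdot2^{-L}Z$.

3. *All other copies.* An offer of weight $1$ is open, so these copies are sold under open offers or at base prices. Their expected revenue is at most $R$. The argument for (3) applies, with an extra setup cost $B$ for the base prices.

Adding the three bounds proves the lemma, for a suitable constant in the definition of $\Delta$. □

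*Proof of Theorem 4.1.* Since $2^{-L}\le r^{-2}$ and $\mu=192/\epsilon$, Lemma 4.6 gives $3\cdot2^{-L}Z\le\epsilon\,\mathrm{OPT}/r+\Delta/3$. By Lemma 4.7, the expected surplus is at least
$$W-2R/\mu-\epsilon\,\mathrm{OPT}/r-\Delta .$$
Because $R\le W$, we have $W-2R/\mu\ge(1-\epsilon)W$, and the first part of Lemma 4.4 completes the proof. For unit demand, use $W-2R/\mu\ge W-R$ and the second part. □

*Proof of Theorem 4.2.* Every buyer takes a listed item, so $W=SW(T)=nV$. Lemma 4.4 then gives $R\le4\mu F(T)$. By Lemma 4.7 and the second part of Lemma 4.6, the expected cost is at most
$$(2+96/r)R/\mu+\Delta\le200F(T)+\Delta. \qquad\square$$

## 5 Lower Bounds for Unit Demand

From now on, all items have the same cost curve $f$. Except in Section 5.3, the algorithm sees each valuation before allocating, need not use prices, and has unlimited computation.

### 5.1 Social surplus

**Proposition 5.1.** *Let $f$ be $\alpha$-poly and let $w=\lfloor\log r\rfloor$. For arbitrarily large $n$, there is a distribution over sequences of unit-demand buyers on which no online algorithm has positive expected surplus. Yet every sequence has an allocation $T$ with $SW(T)\ge(w^\alpha/4)\,\mathrm{cost}(T)$.*

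*Proof.* Name $2^w$ of the items by $w$-bit strings, and choose a string $\sigma$ uniformly. In each phase $t=0,\dots,w-1$, there arrive $d$ buyers. They have value $\nu=f(d)/(3d)$ for the items that agree with $\sigma$ in the first $t$ bits, and value $0$ for the others. We may assume that each buyer receives at most one item, and only an item he values.

Suppose the algorithm allocates $\ell$ copies of some item. An item remains valued in the next phase with probability $1/2$. So after its $d$-th copy, at most $2d$ further copies are allocated in expectation. It follows that $\mathbb E\ell\le3\,\mathbb E\min(\ell,d)$. Since $f(\ell)\ge3\nu\min(\ell,d)$, the item yields no expected surplus.

Giving $\sigma$ to everyone has a ratio of welfare to cost equal to $wf(d)/(3f(wd))$. This tends to $w^\alpha/3$ as $d$ grows. □

### 5.2 The allocate-all problem for every cost curve

Define the truncated curve
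$$F^-(m)=L\sum_{s=0}^Lf(2^{-s}m/L).$$
The terms in the sum defining $F$ are nonincreasing, and they decrease geometrically once the argument is below $1$. Hence $F(m)=O(a)\,F^-(m)$ whenever $m\le r^a$ and $a\ge1$. Some truncation is necessary: $F(m)/f(m)$ can be unbounded in $m$, whereas every algorithm is $r$-competitive.

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. For all $r\ge2^{16}$ and $m\ge1$, there are $N\le\sqrt r$ and a distribution over sequences of $Nm$ lists such that, for every concave cost curve $f$:*

*(a) every sequence has a feasible allocation $T$ with $\mathrm{cost}(T)\le Nf(m)$ and $F(T)\le NF(m)$;*

*(b) every online algorithm has expected cost at least $cNF^-(m)$.*

*Proof.* Let $w\ge8$ be the largest power of two with $4^w\le r$. Then $L\le8w$. Let $N=2^w$ and $h=w/4$.

**The instance.** We use the items $(z,y)\in\mathbb F_2^w\times\mathbb F_2^w$. Choose independent uniform vectors $a_0$ and $a_{st}$ in $\mathbb F_2^w$, for $1\le s<t\le w$, and set
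$$\sigma(z)=a_0+\sum_{s<t}z_sz_t\,a_{st}.$$
The $N$ items $(z,\sigma(z))$ are *planted*.

There are $w/2$ phases, numbered $\phi=0,\dots,w/2-1$, and each consists of $h$ rounds. In phase $\phi$, an item $(z,y)$ is *live* if $y$ agrees with $\sigma(z)$ in the first $\phi$ bits. During this phase, a bar over a vector denotes its last $w-\phi$ bits. The buyers are divided equally among the $w^2/8$ rounds, which is possible because $w^2/8$ divides $N$.

Assign a different pair $s<t$ to each round, and write $a=a_{st}$ during that round. Partition $\mathbb F_2^w$ into $N/4$ *squares*, each obtained by fixing all coordinates other than $s$ and $t$. Every square $Q$ satisfies
$$\sum_{z\in Q}\sigma(z)=a. \tag{4}$$
Each buyer of the round independently draws a uniform square $Q$ and a uniform $\xi\in\mathbb F_2^{w-\phi}$. He then draws bits $(b_z)_{z\in Q}$, uniformly subject to $\sum_zb_z=1+\langle\xi,\bar a\rangle$. His list is
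$$\{(z,y)\text{ live}:\ z\in Q,\ \langle\xi,\bar y\rangle\ne b_z\}.$$
By (4), every list contains a planted item. Allocating only planted items proves (a), since $f$ and $F$ are concave.

**Capped costs.** We first prove (b) for $f(x)=\min(x,\tau)$, where $\tau$ is a positive integer. Call an item *stocked* once $\tau$ copies of it have been allocated. Let $P$ be the expected number of items that are ever stocked. The expected cost is at least $\tau P$. In addition, every buyer whose list contains no stocked item adds $1$ to the cost.

Fix an integer $1\le\ell\le h$. Say that an item $(z,y)$ belongs to the square containing $z$. A square is *spoiled* in a round if one of the following occurs.

1. It has more than $\ell$ live stocked items at the start of the round.
2. It has at most $\ell$ such items $(z,y)$, and $\bar a$ lies in the span of their vectors $\bar y$.
3. One of its items becomes stocked during the round.

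The history through phase $\phi$ is independent of the last $w-\phi$ bits of $a_0$, even given all the other coefficients. So a live item survives each change of phase with conditional probability $1/2$. Once stocked, it is therefore live at the start of at most $2h$ rounds in expectation. Hence case 1 occurs for at most $2hP/\ell$ pairs of a round and a square, in expectation. Case 3 occurs for at most $P\le hP/\ell$ pairs in expectation.

At the start of a round, $\bar a$ is uniform given the history, and it has at least $w/2$ bits. So for each pair, case 2 has probability at most $2^{\ell-w/2}\le1/4$.

There are $whN/8$ pairs in all. If $P\le\ell wN/96$, then the expected fraction of spoiled pairs is at most $1/2$.

Suppose a buyer draws a square that has not yet been spoiled in his round. With probability at least $2^{-\ell-1}$, we have $\langle\xi,\bar a\rangle=1$ and $\langle\xi,\bar y\rangle=0$ for all live stocked items of the square. Given this, all four bits $b_z$ are zero with probability $1/8$. In that event his list contains no stocked item.

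Hence, if $P\le\ell wN/96$, the expected cost is at least $2^{-\ell-5}Nm$. Put $x=m/(L\tau)$. Whatever the value of $P$, we have shown that
$$\mathbb E[\mathrm{cost}]\ge N\min\left(\frac{\tau\ell w}{96},\ 2^{-\ell-5}m\right)\ge\frac{NL\tau}{768}\,\min(\ell,\ 2^{-\ell}x).$$
On the other hand,
$$F^-(m)=L\tau\sum_{s=0}^L\min(1,2^{-s}x).$$
If $x<4$, this sum is at most $2x$, and we take $\ell=1$. If $x\ge4$, the sum is at most $\min(L+1,\ \log x+3)$, and we take $\ell=\min(h,\lfloor\frac12\log x\rfloor)$. Then $2^{-\ell}x\ge\ell$. Since $h\ge L/32$, the sum is $O(\ell)$. In both cases, (b) holds with an absolute constant.

**General costs.** On $[0,Nm]$, any concave cost curve is a nonnegative combination of the curves $\min(x,\tau)$, for $\tau=1,\dots,Nm$. The distribution does not depend on $\tau$, and the bound for each $\tau$ holds for every algorithm. Both sides of (b) are linear in $f$, so (b) follows by summing. □

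**Corollary 5.3.** *Let $r\ge2^{16}$, and let the costs be $\alpha$-poly with $1/(1-\alpha)\le L$. The optimal randomized competitive ratio for the allocate-all problem is*
$$\Theta\!\left(\frac{(\log r)^\alpha}{1-\alpha}\right),$$
*with absolute constants. The lower bound holds even if an additive loss of $o(n^{1-\alpha})$ is allowed.*

*Proof.* The upper bound is Corollary 4.3 with queries. For the lower bound, let $m\to\infty$ in Theorem 5.2, and put $\beta=1/(1-\alpha)$. Since $f(x)\sim\beta x^{1/\beta}$,
$$\frac{F^-(m)}{f(m)}\to L^\alpha\sum_{s=0}^L2^{-s/\beta}\ge\frac{\beta L^\alpha}{2}.$$
The number $N$ is fixed, so the additive loss is negligible in this limit. □

Randomization is essential here. Against a deterministic algorithm, let $r$ divide $n$, and let each list consist of the items allocated fewer than $n/r$ times so far. The algorithm pays $rf(n/r)$, although one item is on every list. For $\alpha$-poly costs, the ratio tends to $r^\alpha$.

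### 5.3 Observing only purchases

An additive loss polynomial in $r$ cannot be avoided when the seller sees only purchases. In the allocate-all problem, such a seller in effect posts an order on the items and learns the first one on the buyer's list.

**Proposition 5.4.** *Let $r\ge100$ and $n=\lfloor\sqrt r/10\rfloor$. There is a distribution over sequences of lists with minimum cost at most $f(n)$, on which every posted-price seller who sees only purchases has expected cost at least $0.7\,nf(1)$.*

*Proof.* First consider lists that contain each item independently with probability $r^{-1/2}$. A buyer takes a previously unsold item unless his list is empty or contains a previously sold item. Each of these events has probability at most $1/10$. So at least $0.8n$ different items are sold in expectation.

Now add one uniformly random item $i^*$ to all the lists. The run changes only if some buyer in the original run passed over $i^*$. Each buyer passes over at most $\sqrt r$ items in expectation, so this has probability at most $n\sqrt r/r\le1/10$. Hence at least $0.7n$ different items are sold in expectation. Giving $i^*$ to everyone costs $f(n)$. □

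## 6 Beyond Submodular Utilities

A valuation is *fractionally subadditive* if it is a maximum of nonnegative additive functions. This class contains the submodular valuations. The next theorem shows that no analogue of Theorem 4.1 holds for it, however large the market.

**Theorem 6.1.** *Fix $0<\alpha<1$, let the costs be $\alpha$-poly, and let $r=q^2$ for a prime $q>256$. For arbitrarily large $n$, there is a distribution over sequences of fractionally subadditive buyers with the following properties. Every sequence has a welfare-maximizing allocation $T$ with $\mathrm{cost}(T)=O(r^{-\alpha/8})\,SW(T)$. Every online algorithm has expected surplus at most $2r^{-1/8}\,SW(T)$.*

*Proof.* The items are the points of $\mathbb F_q^2$. Let $D=\lfloor q^{1/4}/2\rfloor$, and let $G$ be a uniformly random polynomial of degree less than $D$. We identify a polynomial with its graph, a set of $q$ items. There are $D$ rounds of $d$ buyers each, so $n=Dd$. Put $\nu=f(2d)/(2d)$.

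A buyer in round $t$ has valuation $v(A)=\nu\max_Q|A\cap Q|$. Here $Q$ ranges over the polynomials of degree less than $D$ whose first $t$ coefficients agree with those of $G$.

The allocation $T$ that gives $G$ to everyone has the largest possible welfare, $\nu qn$. Since $f(n)\le n^{1-\alpha}/(1-\alpha)$ and $\nu\ge(2d)^{-\alpha}$,
$$\frac{\mathrm{cost}(T)}{SW(T)}=\frac{f(n)}{\nu n}\le\frac{(2/D)^\alpha}{1-\alpha}=O(r^{-\alpha/8}).$$

We may assume that the algorithm gives each buyer a subset of one of his polynomials. Let $H_t$ be the set of items allocated at least $d$ times before round $t$. Then $|H_t|\le qD$. Call a polynomial of degree less than $D$ *heavy* if it has at least $q^{3/4}$ points in $H_t$.

Distinct polynomials share fewer than $D$ points. If there were $y=\lceil\sqrt q\rceil$ heavy polynomials, we would have
$$|H_t|>yq^{3/4}-y^2D/2\ge yq^{3/4}/2\ge qD,$$
a contradiction. So at most $\sqrt q$ polynomials are heavy.

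The $t$-th coefficient of $G$ is uniform and independent of $H_t$. The probability that it matches the $t$-th coefficient of some heavy polynomial is thus at most $q^{-1/2}$. Hence a buyer of round $t$ receives at most $q^{3/4}+\sqrt q\le2q^{3/4}$ items of $H_t$ in expectation.

Every other copy allocated in round $t$ is among the first $2d$ copies of its item. Since $f(\ell)\ge\nu\min(\ell,2d)$, the total cost is at least the value produced by all such copies. The expected surplus is therefore at most $2q^{3/4}\nu n=2r^{-1/8}\,SW(T)$. □

## References

[1] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. A general approach to online network optimization problems. *ACM Transactions on Algorithms*, 2(4), 2006.

[2] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 39(2), 2009.

[3] W. B. Arthur. Competing technologies, increasing returns, and lock-in by historical events. *Economic Journal*, 99, 1989.

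[4] B. Awerbuch, Y. Azar, A. Fiat, and T. Leighton. Making commitments in the face of uncertainty: How to pick a winner almost every time. In *Proc. STOC*, 1996.

[5] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. In *Proc. STOC*, 2004.

[6] A. Blum, A. Gupta, Y. Mansour, and A. Sharma. Welfare and profit maximization with production costs. In *Proc. FOCS*, 2011.

[7] A. Blum, Y. Mansour, and L. Yang. Online allocation and pricing with economies of scale. In *Proc. WINE*, 2015.

[8] J. Cardinal and C. Dumeunier. Set covering problems with general objective functions. arXiv:0802.2184, 2008.

[9] I. Doron-Arad and J. Naor. A tight $\widetilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.12183, 2026.

[10] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4), 1998.

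[11] A. Gupta and R. Levin. The online submodular cover problem. In *Proc. SODA*, 2020.

[12] G. Hoppenworth, Y. Long, S. Mahabadi, and J. Tarnawski. Hardness of online directed Steiner network. arXiv:2609.22605, 2026.

[13] Z. Huang and A. Kim. Welfare maximization with production costs: A primal dual approach. In *Proc. SODA*, 2015.

[14] T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Integral online algorithms for set cover and load balancing with convex objectives. arXiv:2508.18383, 2025.

[15] S. Korman. On the use of randomization in the online set cover problem. Master's thesis, Weizmann Institute of Science, 2004.

[16] R. Levin. An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.20610, 2026.

[17] S. Sun and Y. Lin. Online stochastic allocation with increasing returns. arXiv:2609.34121, 2026.

## A Growth of β-nice costs

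*Proof of Lemma 2.1.* Taking $t=1$ in the definition shows that $\beta\ge1$. The definition also gives
$$f(t-1)\le\left(1-\frac1{\beta t}\right)f(t)\le \exp\!\left(-\frac1{\beta t}\right)f(t).$$
For an integer $1\le x\le m$, we multiply these inequalities over $t=x+1,\dots,m$ and obtain
$$f(x)\le\left(\frac{x+1}{m+1}\right)^{1/\beta}f(m).$$
For real $1\le x\le m$, we round $x$ up and use $\lceil x\rceil+1\le3x$. This gives $f(x)\le3(x/m)^{1/\beta}f(m)$. For $x<1$, the same bound follows from $f(x)=xf(1)$ and $x\le x^{1/\beta}$.

Finally, $1-2^{-1/\beta}\ge1/(2\beta)$, so
$$F(m)\le3L^{1-1/\beta}f(m)\sum_{s\ge0}2^{-s/\beta}\le6\beta L^{1-1/\beta}f(m). \qquad\square$$
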